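# ZEROTH-ORDER OPTIMIZATION WITH INEXACT LOSSES: THE OPTIMAL TRADE-OFF BETWEEN PRECISION AND FORWARD PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence bounds for the adaptive zeroth-order (ZO) optimizers SWIZO and SWIZO\* assume exact loss evaluations and contain an unspecified residual $O(\epsilon^2)$ in the perturbation scale. When losses are accurate only up to $\nu$, this residual cannot be removed by shrinking $\epsilon$. We extend both bounds to arbitrary errors of size $\nu$ and determine the optimal dependence on these errors. For $L$-smooth nonconvex objectives of effective dimension $r$, reaching gradient norm $\gamma\gtrsim\sqrt{L\nu}$ takes $\exp(\Theta(rL^2\nu^2/\gamma^4))$ times as many forward passes as with exact losses, up to a constant factor. A simple direction-selection method attains this bound, and a lower bound for all two-point methods matches it for large $r$. In every dimension, the smallest squared gradient norm attainable with a large budget $T$ is $\Theta(\nu(L+F/\sqrt{\log T}))$, where $F$ bounds the Frobenius norm of the Hessian. No preconditioner improves this order.

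## 1 INTRODUCTION

Two-point ZO methods train a model by subtracting the losses at two nearby parameter vectors, which allows fine-tuning with forward passes alone (Malladi et al., 2023). HiZOO (Zhao et al., 2025) and SWIZO (Anonymous, 2026) also shape the perturbation with an adaptive matrix $M_t$. For $\beta I\preceq M_t\preceq I$, initial gap $\Delta$ and gradient variance $\sigma^2$, the main theorem for SWIZO states that a random iterate satisfies

$$\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{32L\Delta\max_t(\operatorname{tr}M_t+2)+\sigma^2}{\beta\sqrt T}+O(\epsilon^2).\tag{1}$$

The first term is well understood. Tuned ZO-SGD needs $O(d\gamma^{-4})$ evaluations in dimension $d$ (Ghadimi & Lan, 2013), and this dependence is optimal (Xia & Yuan, 2026).

The second term is harmless only if $\epsilon$ can be made arbitrarily small. An evaluation error of size $\nu$ changes a finite difference by up to $\nu/\epsilon$, and such errors need not average out. This concern motivates the damping in SWIZO, but it does not enter (1). Two questions follow: which accuracy is attainable at a given precision, and at what cost?

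This work answers both questions. The contributions are as follows:

- We extend the guarantees for both SWIZO variants to inexact losses. The residual is explicit and has order $\sqrt d\,L\nu/\beta$ after tuning $\epsilon$, compared with $dL\nu$ in the standard finite-difference analysis (Theorem 1).
- We give a method that trades forward passes for precision. Even with exact losses, it reduces the residual $\epsilon^2L^2r^2$ of Akiyama (2026) to $\epsilon^2F^2\le\epsilon^2L^2r$ (Theorem 2).
- We prove that the costs of dimension, initial gap, sampling noise and precision multiply (Theorem 3). We also find the attainable accuracy for every curvature spectrum, with no logarithmic gap (Theorem 4).

## 2 RELATED WORK

**Zeroth-order optimization.** The classical Gaussian-smoothing analysis has a residual of order $\epsilon^2L^2d^3$ (Nesterov & Spokoiny, 2017). Akiyama (2026) obtains $\epsilon^2L^2r^2$ when the Hessian has trace norm at most $rL$, allowing evaluation errors of conditional mean zero. The errors considered here may be biased. We control two-point differences by concentration, an idea used by Shamir (2017).

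**Inexact function values.** Berahas et al. (2022) bound the error of forward differences by $\sqrt d\,(L\epsilon/2+2\nu/\epsilon)$, which gives squared accuracy of order $dL\nu$. For convex objectives, Risteski & Li (2016) identify the error tolerated by polynomial-query algorithms up to logarithms. The saving of a factor $\sqrt d$ through random directions already appears there. Dorn et al. (2026) study admissible errors at a fixed budget in convex problems, and Loginov et al. (2026) study them under higher-order smoothness.

The closest nonconvex result is that of Jin et al. (2018). Assuming a Lipschitz Hessian, they find second-order stationary points when $\nu\lesssim\gamma^{3/2}/d$, and a periodic instance gives a nearly matching threshold for polynomial-query algorithms. We assume only a Lipschitz gradient, seek first-order stationarity, and determine the cost on both sides of the threshold.

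**Direction selection and lower bounds.** Keeping the best of several random directions is classical in evolution strategies (Beyer, 2001), and fixed-length random steps are analyzed by Bergou et al. (2020). Our hard instance uses the hidden chain and soft projection of Carmon et al. (2020). Like the instance of Xia & Yuan (2026), it attaches a gated direction-finding problem to each link. The new component is an error rule that makes every link exponentially harder in the presence of sampling noise. It builds on lazy updates (Hardt & Rothblum, 2010) and transcript counting (Dwork et al., 2015).

## 3 METHODS

Let $\mathcal L(\theta)=\mathbb E_\xi\mathcal L(\theta;\xi)$ on $\mathbb R^d$. In one *round*, an algorithm chooses two points $\theta^\pm$. A fresh i.i.d. batch $\xi_1,\dots,\xi_B$ is then drawn, and the algorithm receives the reported per-sample losses $\ell_i^\pm$ at both points. A round therefore costs two forward passes. For $\theta^\pm=\theta\pm\epsilon u$, the finite difference along $u$ is

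$$\bar\delta=\frac1B\sum_{i=1}^B\frac{\ell_i^+-\ell_i^-}{2\epsilon}.$$

Throughout, $z\sim\mathcal N(0,I)$, and $h_s(\theta)=\mathbb E\,h(\theta+sz)$ denotes Gaussian smoothing. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Preconditioned updates

Let $M_t$ be a symmetric matrix determined before $z_t$ is drawn, and let $\bar\delta_t$ be the finite difference along $M_t^{1/2}z_t$. The two updates analyzed by Anonymous (2026) are

$$\theta_{t+1}=\theta_t-\eta\bar\delta_tM_t^{1/2}z_t\quad(\text{SWIZO}),\qquad \theta_{t+1}=\theta_t-\eta\bar\delta_tM_t^{-1/2}z_t\quad(\text{SWIZO}^*).$$

Their damping ensures $M_t\preceq I$. The condition $M_t\succeq\beta I$ can be enforced by capping the second-moment state.

### 3.2 Selecting directions and perturbing the output

We make two changes to the isotropic method. First, we probe $N$ directions and keep the one with the largest finite difference. This multiplies the signal by about $\sqrt{\log N}$, while the evaluation error stays at most $\nu/\epsilon$.

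Second, we return a randomly perturbed iterate. Finite differences measure $\nabla\mathcal L_\epsilon(\theta)$, which is biased for $\nabla\mathcal L(\theta)$ but is exactly the mean of $\nabla\mathcal L(\theta+\epsilon z)$. Returning $\theta+\epsilon z$ replaces the bias by a variance, and the Frobenius norm of the Hessian controls that variance.

### 3.3 Overall procedure

Algorithm 1 combines these changes. The repetition and scoring convert a bound on the mean gradient norm into a bound on its mean square. Put $\kappa=\log(eN)$ and $\operatorname{sign}(0)=1$.

> **Algorithm 1: Best-of-$N$ zeroth-order optimization**
>
> **Require:** $\theta_1$, scales $0<\eta\le\epsilon$, positive integers $N,K,S$.
>
> **Probe$(\theta)$:** Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I)$. Let $\bar\delta_i$ be the finite difference along $z_i$, averaged over $K$ rounds. Choose $i$ maximizing $|\bar\delta_i|$. Return $z^*=\operatorname{sign}(\bar\delta_i)z_i$ and $Y=|\bar\delta_i|/\sqrt\kappa$.
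>
> 1. Perform four runs from $\theta_1$, each with fresh randomness:
>    - For $t=1,\dots,S$, call Probe$(\theta_t)$ and set $\theta_{t+1}=\theta_t-\eta z^*$.
>    - Draw a candidate $\vartheta$ uniformly from $\theta_1,\dots,\theta_S$.
>    - Score it by the sum of $Y$ over four new calls to Probe$(\vartheta)$.
> 2. Return $\hat\theta=\vartheta+\epsilon z$, where $\vartheta$ has the smallest score and $z$ is fresh.

The algorithm uses at most $20SNK$ rounds. During a probe it only needs to retain the best finite difference and its random seed.

### 3.4 Convergence analysis

**Assumption 1 (Smoothness).** *The gradient of $\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$. The Hessian has trace norm at most $rL$ almost everywhere, for an integer $1\le r\le d$.*

Taking $r=d$ imposes nothing beyond smoothness. We write $F\in[L,L\sqrt r]$ for a bound on the Frobenius norm of the Hessian. The choice $F=L\sqrt r$ is always valid.

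**Assumption 2 (Variance).** *Each $\mathcal L(\cdot;\xi)$ is continuously differentiable, and $\mathbb E\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$ for all $\theta$.*

**Assumption 3 (Precision).** *The reported losses satisfy $|\ell_i^\pm-\mathcal L(\theta^\pm;\xi_i)|\le\nu$. The errors may depend on the objective, all queries and samples so far, and private randomness.*

**Theorem 1.** *Let Assumptions 1–3 hold and $\beta I\preceq M_t\preceq I$. Let $D$ be a deterministic bound on $\operatorname{tr}M_t$ for SWIZO, or on $\operatorname{tr}M_t^{-1}$ for SWIZO\*. Set*

$$\eta=\min\Big\{\frac1{36LD},\sqrt{\frac{B\Delta}{9LD\sigma^2T}}\Big\},\quad U=\frac{72LD\Delta}{T}+12\sqrt{\frac{LD\Delta\sigma^2}{BT}},\quad b=\epsilon L\sqrt d+\frac\nu\epsilon.$$

*For $j$ uniform on $\{1,\dots,T\}$,*

$$\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{5b^2}{2\beta}+\begin{cases}U/\beta&\text{for SWIZO},\\ U&\text{for SWIZO}^*.\end{cases}$$

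The proof is in Appendix A. At $\nu=0$ this implies (1) and its SWIZO\* counterpart up to constants, with $U$ the classical tuned rate. For $\nu>0$, choosing $\epsilon^2=\nu/(L\sqrt d)$ gives the residual $10\sqrt d\,L\nu/\beta$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\mathcal B^2$, where*

$$\mathcal B=\frac{\Delta+\epsilon^2rL}{\eta S\sqrt\kappa}+\frac{\eta rL}{\sqrt\kappa}+\sigma\sqrt{\frac{N}{BK\kappa}}+\epsilon\big(F+L\sqrt\kappa\big)+\frac{\nu}{\epsilon\sqrt\kappa}.\tag{2}$$

The proof is in Appendix B. The ambient dimension does not appear in (2).

## 4 RESULTS

This section tunes (2) and proves matching lower bounds. The lower bounds cover all randomized algorithms in the round model, with arbitrary query points and access to every per-sample loss.

### 4.1 Number of forward passes

Let $T^\star(\gamma)$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\gamma^2$ under Assumptions 1–3. Define

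$$T_0=\frac{rL\Delta}{\gamma^2}\Big(1+\frac{\sigma^2}{B\gamma^2}\Big).$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, whenever $CL\nu\le\gamma^2\le cL\Delta$,*

$$T^\star(\gamma)\le C\,T_0\exp\Big(C\,\frac{rL^2\nu^2}{\gamma^4}\Big).$$

*If also $r\ge C(L\Delta/\gamma^2)\log T_0$, then*

$$T^\star(\gamma)\ge c\,T_0\exp\Big(c\,\frac{rL^2\nu^2}{\gamma^4}\Big).$$

The proof is in Appendix C. The dimension condition has the same form as that of Xia & Yuan (2026). Their bound concerns exact losses and permits sample reuse. The contribution here is the dependence on $\nu$, jointly with all other parameters.

In this regime, the exact-loss cost is preserved up to a constant if and only if $\nu=O(\gamma^2/(L\sqrt r))$. For $r=d$ and constant $\beta$, Theorem 1 shows that both SWIZO variants reach this threshold.

### 4.2 Attainable accuracy

**Theorem 4.** *Let $\nu>0$ and let $H\succeq0$ be a nonzero diagonal matrix. Put $L=\|H\|_{\rm op}$, $F=\|H\|_F$ and $r=\lceil\operatorname{tr}H/L\rceil$, and suppose $\Delta\ge2\nu\operatorname{tr}H/F$. Let $\mathfrak M_T$ be the minimax value of $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2$ after $T$ rounds, over instances satisfying Assumptions 1–3 and $-H\preceq\nabla^2\mathcal L\preceq H$. For every $T\ge1$,*

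$$\mathfrak M_T\ge\frac\nu4\max\Big\{L,\frac{F}{\sqrt{2\log(16T)}}\Big\}.$$

*This holds even with $\sigma=0$ and errors that are a fixed function of $\theta$. Conversely, put $T_1=r(r+\Delta/\nu)(1+\sigma^2/(BL\nu))$. For $T\ge6400\,T_1^2$, Algorithm 1 gives*

$$\mathfrak M_T\le C\nu\Big(L+\frac F{\sqrt{\log T}}\Big).$$

The proof is in Appendix D. The lower bound allows the algorithm to know $H$, whereas Algorithm 1 is isotropic and uses only norms of $H$. Preconditioning may therefore speed up optimization, but it cannot lower this worst-case limit by more than a constant.

### 4.3 Comparison

Table 1: Orders of the residual in the squared gradient norm.

| Analysis | Exact losses | Arbitrary errors of size $\nu$ |
|---|---|---|
| Anonymous (2026) | unspecified $O(\epsilon^2)$ | not covered |
| Berahas et al. (2022), forward differences | $\epsilon^2L^2d$ | $dL\nu$ |
| Akiyama (2026) | $\epsilon^2L^2r^2$ | not covered |
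| Theorem 1 | $\epsilon^2L^2d/\beta$ | $\sqrt d\,L\nu/\beta$ |
| Theorems 2 and 4 | $\epsilon^2F^2\le\epsilon^2L^2r$ | $\nu(L+F/\sqrt{\log T})$, optimal |

## 5 CONCLUSION

Evaluation errors up to order $\gamma^2/(L\sqrt r)$ cost only a constant factor. Above that level the cost grows exponentially in $\nu^2$, and errors larger than a constant times $\gamma^2/L$ make the target unattainable.

The constants in the two exponents of Theorem 3 do not match. Its lower bound also uses large $r$ and history-dependent errors, although Theorem 4 needs neither. All lower bounds concern worst-case errors, and a specific rounding scheme may be more benign.

## AI USE STATEMENT

The text and proofs were produced by an AI system. No experiments were run, and the proofs have not been machine-checked.

## A PROOF OF THEOREM 1

We use the Gaussian Poincaré inequality and its $L^p$ form (Pisier, 1986; Ledoux, 2001). For locally Lipschitz $h$ and $p\ge2$,

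$$\operatorname{Var}h(z)\le\mathbb E\|\nabla h(z)\|^2,\qquad \|h-\mathbb Eh\|_{L^p}\le2\sqrt p\,\big\|\,\|\nabla h\|\,\big\|_{L^p}.\tag{3}$$

*Proof.* Condition on the past. Write $g=\nabla\mathcal L(\theta_t)$ and $A=M_t^{1/2}$. Let $(P,\omega)=(A,1)$ for SWIZO and $(P,\omega)=(A^{-1},1/\beta)$ for SWIZO\*. With $G^2=\langle Ag,Pg\rangle$, we have $\|Ag\|^2\le G^2$ and $\|Pg\|^2\le\omega G^2$.

Decompose

$$\bar\delta_t=\langle Ag,z\rangle+e_1+e_2+\zeta,$$

where $e_1$ is the finite-difference remainder of $\mathcal L$, $e_2$ is the evaluation error, and $\zeta$ is the sampling error. Then $|e_2|\le\nu/\epsilon$. The function $e_1$ is odd in $z$, and

$$\nabla e_1=\tfrac12A\big[\nabla\mathcal L(\theta_t+\epsilon Az)+\nabla\mathcal L(\theta_t-\epsilon Az)-2g\big],\qquad \mathbb E\|\nabla e_1\|^2\le\epsilon^2L^2d.$$

Given $z$, the variable $\zeta$ averages $B$ independent centered terms $\zeta_i$. Each is odd in $z$, and Assumption 2 gives $\mathbb E\|\nabla_z\zeta_i\|^2\le\sigma^2$. Hence (3) yields

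$$\|e_1+e_2\|_{L^2}\le b,\qquad\mathbb E\zeta^2\le\sigma^2/B.\tag{4}$$

By Cauchy–Schwarz and $\mathbb E[\zeta\mid z]=0$,

$$\mathbb E[\bar\delta_t\langle Pg,z\rangle]\ge G^2-b\|Pg\|\ge\tfrac34G^2-\omega b^2.$$

Apply Lemma 1 with $Q=P^2$ to $\langle Ag,z\rangle$, $e_1$ and each $\zeta_i$. The triangle inequality in the weighted $L^2$ norm gives

$$\mathbb E[\bar\delta_t^2\|Pz\|^2]\le6D\big(G+b+\sigma/\sqrt B\big)^2\le18D\big(G^2+b^2+\sigma^2/B\big).$$

Smoothness and $\eta\le1/(36LD)$ now imply

$$\mathbb E\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2G^2+\tfrac54\eta\omega b^2+9\eta^2LD\sigma^2/B.$$

Summing over $t$, the average of $\mathbb EG^2$ is at most

$$\frac{2\Delta}{\eta T}+\frac{18\eta LD\sigma^2}{B}+\frac52\omega b^2\le U+\frac52\omega b^2.$$

Finally, $G^2\ge\beta\|g\|^2$ for SWIZO and $G^2=\|g\|^2$ for SWIZO\*. □

**Lemma 1.** *If $h$ is odd and locally Lipschitz and $Q\succeq0$, then $\mathbb E[h^2z^\top Qz]\le6\operatorname{tr}(Q)\,\mathbb E\|\nabla h\|^2$.*

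*Proof.* For a unit vector $v$ and smooth compactly supported $h$, integration by parts gives

$$\mathbb E[\langle v,z\rangle^2h^2]=\mathbb Eh^2+2\mathbb E[\langle v,z\rangle h\,\partial_vh]\le\mathbb Eh^2+\tfrac12\mathbb E[\langle v,z\rangle^2h^2]+2\mathbb E\|\nabla h\|^2.$$

Thus $\mathbb E[\langle v,z\rangle^2h^2]\le2\mathbb Eh^2+4\mathbb E\|\nabla h\|^2$, which extends by density to the Gaussian Sobolev space. An odd $h$ has mean zero, so (3) bounds $\mathbb Eh^2$. Sum over the spectral decomposition of $Q$. □

## B PROOF OF THEOREM 2

*Proof.* **One probe.** Fix $\theta$ and put $g=\nabla\mathcal L_\epsilon(\theta)$. Let $\mathcal R$ be the remainder in Lemma 2 for $h=\mathcal L$ and $s=\epsilon$. Let $\zeta_i$ be the sampling error in $\bar\delta_i$. Then $|\bar\delta_i-\langle g,z_i\rangle|\le\sqrt\kappa X$ for every $i$, where

$$X=\frac1{\sqrt\kappa}\Big(\frac{\max_{i,\pm}|\mathcal R(\pm z_i)|}{\epsilon}+\frac\nu\epsilon+\max_i|\zeta_i|\Big).$$

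Lemma 2 and (4), applied with $BK$ samples, give

$$\|X\|_{L^2}\le\tau:=16\epsilon(F+L\sqrt\kappa)+\frac\nu{\epsilon\sqrt\kappa}+\sigma\sqrt{\frac N{BK\kappa}}\le16\mathcal B.$$

Write $\max_i|\langle g,z_i\rangle|=\sqrt\kappa\|g\|Z$, with $Z$ distributed as in Lemma 3. Whatever the evaluation errors are,

$$\big|Y-\|g\|Z\big|\le X,\qquad\langle g,z^*\rangle\ge\sqrt\kappa\,(\|g\|Z-2X).\tag{5}$$

**One run.** Use the potential $\Phi=\mathcal L_{\sqrt{\epsilon^2-\eta^2}}$. It inherits the Hessian bounds of $\mathcal L$ and satisfies $\Phi_\eta=\mathcal L_\epsilon$. If $\mathcal R'$ is the remainder for $h=\Phi$ and $s=\eta$, then

$$\Phi(\theta-\eta z^*)=\Phi_\eta(\theta)-\eta\langle g,z^*\rangle+\mathcal R'(-z^*).$$

Lemma 2 and $\eta\le\epsilon$ give $\mathbb E|\mathcal R'(-z^*)|\le\eta\sqrt\kappa\,\tau$. Together with (5) and Lemmas 2 and 3, this yields

$$\mathbb E\Phi(\theta-\eta z^*)\le\Phi(\theta)+\tfrac12\eta^2rL-\eta\sqrt\kappa\,(c\|g\|-3\tau).$$

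Also $\Phi(\theta_1)-\inf\Phi\le\Delta+\epsilon^2rL/2$. Summing over the run shows that $G=\|\nabla\mathcal L_\epsilon(\vartheta)\|$ has mean at most $C\mathcal B$, conditionally on all earlier runs.

**Selection.** Let $G_i$ and $W_i$ be this norm and the score in run $i$. By (5), $W_i$ also has conditional mean at most $C\mathcal B$. Hence, given the earlier runs,

$$\Pr(W_i\ge t)\le C\mathcal B/t.\tag{6}$$

Given the history up to scoring, (5) and Lemma 3 imply that each scoring probe satisfies, for every $w>0$,

$$\Pr(Y\le t)\le C(t+w)/G_i+\tau/w.$$

Taking $w=\sqrt{(t+\tau)G_i}$ gives $\Pr(Y\le t)\le C\sqrt{(t+\tau)/G_i}$, a bound that is trivial if $G_i\le t+\tau$. It also holds conditionally on the preceding probes. Since $W_i\le t$ forces all four values to be at most $t$, we obtain, given the earlier runs,

$$\mathbb E[G_i^2\mathbf 1\{W_i\le t\}]\le C(t+\tau)^2.\tag{7}$$

If run $i$ is selected and $W_i>2^l\mathcal B$, the other three scores also exceed $2^l\mathcal B$. Split $W_i$ into dyadic ranges and apply (6) and (7) by successive conditioning:

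$$\mathbb E[G_i^2\mathbf 1\{i\text{ selected}\}]\le C\mathcal B^2+\sum_{l\ge0}C4^l\mathcal B^2\,2^{-3l}\le C\mathcal B^2.$$

Sum over the four runs. By Lemma 2, perturbing the selected candidate adds at most $\epsilon^2F^2$ to the mean squared gradient norm. □

The last bound in the next lemma is a form of second-order Gaussian concentration (Adamczak & Wolff, 2015).

**Lemma 2.** *Let $h$ have an $L$-Lipschitz gradient, Hessian trace norm at most $rL$, and Hessian Frobenius norm at most $F$. Put $\mathcal R(z)=h(\theta+sz)-h_s(\theta)-s\langle\nabla h_s(\theta),z\rangle$. Then*

$$h_s\le h+\tfrac12s^2rL,\qquad\mathbb E\|\nabla h(\theta+sz)-\nabla h_s(\theta)\|^2\le s^2F^2,$$

$$\Big\|\max_{i\le N,\pm}|\mathcal R(\pm z_i)|\Big\|_{L^2}\le16s^2\sqrt\kappa\,(F+L\sqrt\kappa).$$

*Proof.* The heat equation gives $h_s(\theta)-h(\theta)=\frac12\int_0^{s^2}\mathbb E\operatorname{tr}\nabla^2h(\theta+\sqrt t z)\,dt$, proving the first bound. The second is the Poincaré inequality applied to each coordinate of the gradient.

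Consequently $\|\nabla\mathcal R\|$ has mean at most $s^2F$, and it is $s^2L$-Lipschitz. Since $\mathbb E\mathcal R=0$, two applications of (3) give

$$\|\mathcal R\|_{L^p}\le2\sqrt p\,s^2(F+2\sqrt pL).$$

Take $p=2\kappa$. The $L^p$ norm of the maximum is at most $(2N)^{1/p}\|\mathcal R\|_{L^p}\le2\|\mathcal R\|_{L^p}$. □

**Lemma 3.** *Let $Z=\max_{i\le N}|g_i|/\sqrt\kappa$ for independent standard normal $g_i$. Then $c\le\mathbb EZ\le C$ and $\Pr(Z\le u)\le Cu$ for all $u>0$.*

*Proof.* The first claim is the standard estimate for Gaussian maxima. For the second, assume $u\le1$. The Gaussian tail satisfies $\Pr(|g_1|>\sqrt\kappa)\ge c/\sqrt{\kappa N}$. Therefore

$$\Pr(Z\le u)\le u\sqrt\kappa\,\exp\big(-c(N-1)/\sqrt{\kappa N}\big)\le Cu.\qquad\square$$

## C PROOF OF THEOREM 3

*Proof of the upper bound.* Let $\gamma_0$ be a sufficiently small constant multiple of $\gamma$. Put $x=rL^2\nu^2/\gamma_0^4$, so that $x\le r$ by hypothesis. Choose

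$$N=\lceil e^x\rceil,\quad\epsilon=\frac{\gamma_0}{L\sqrt r},\quad\eta=\frac{\gamma_0}{rL},\quad S=\Big\lceil r+\frac{rL\Delta}{\gamma_0^2}\Big\rceil,\quad K=\Big\lceil N\Big(1+\frac{\sigma^2}{B\gamma_0^2}\Big)\Big\rceil.$$

Then $1+x\le\kappa\le3r$, and each term of (2) is at most $3\gamma_0$. The number of rounds is at most $20SNK\le CT_0e^{2x}$. □

For the lower bound we use concentration on the sphere (Ledoux, 2001). If $u$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge3$, and $h$ is 1-Lipschitz, then

$$\Pr(h(u)\ge\mathbb Eh(u)+t)\le e^{-(m-2)t^2/2}.\tag{8}$$

*Proof of the lower bound.* We first work in normalized units, with integers $m,n$, a noise level $s\ge0$ and a tolerance $\mu\in[0,1]$.

**Hard instances.** Fix the following smooth maps, whose first two derivatives are bounded independently of $m$:

- $\varrho(y)=p(\|y\|)y/\|y\|$ on $\mathbb R^m$, where $p(t)=t$ for $t\le3$, $0\le p'\le1$, and $p$ is constant for $t\ge4$. Thus $\varrho$ is 1-Lipschitz and $\|\varrho\|\le4$.
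- $\Gamma:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$.
- $\chi:\mathbb R^m\to[0,1]$, radial and nonincreasing in the radius, equal to 1 for $\|y\|\le1/4$ and to 0 for $\|y\|\ge1/2$.
- A bounded $\psi:\mathbb R\to[0,\infty)$ with $\psi'\ge2$ on $[-1,1]$.

Draw independent uniform unit vectors $u_1,\dots,u_n\in\mathbb R^m$ and an independent uniformly random orthonormal frame $V=(v_1,\dots,v_n)$ in $\mathbb R^m$. For $a\in\mathbb R^n$, set

$$w_k(a)=(1-\Gamma(a_k))\prod_{j<k}\Gamma(a_j),\qquad\Psi(a,y)=\sum_{k=1}^nw_k(a)\big[\langle u_k,\varrho(y)\rangle+\psi(a_k)\chi(y-u_k)\big].$$

Lemma 4 gives $\|\nabla\Psi\|\le G_0$ for an absolute constant $G_0$. Fix a smooth $\phi$ with $0\le\phi'\le G_0+3$ that vanishes on $[-1/2,1/2]$, is constant on $[3,\infty)$, and has $\phi'=G_0+3$ on $(-\infty,-1]\cup[1,2]$.

Put $R=(2G_0+3)\sqrt n$ and $a=a(x)=RV^\top\varrho(x/R)$. The objective and sample losses on $\mathbb R^{2m}$ are

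$$f(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_k\phi(a_k)-\Psi(a,y),$$

$$f(x,y;\xi)=f(x,y)-\sum_kw_k(a)\langle\xi^{(k)},\varrho(y)\rangle,$$

where the $\xi^{(k)}\sim\mathcal N(0,s^2I/m)$ are independent. The initial point is the origin.

**A search game.** A uniform unit vector $u\in\mathbb R^m$ is hidden. At each step a player submits $y^+,y^-$ and wins if either is within distance $1/2$ of $u$. Otherwise, let $P$ be the orthogonal projection onto $\operatorname{span}(y^+,y^-)$. A responder chooses $\tilde u$ in this span with $\|\tilde u-Pu\|\le\mu$. The player receives $\tilde u+P\xi_i$ for $B$ independent $\xi_i\sim\mathcal N(0,s^2I/m)$.

Lemma 6 provides a responder and an integer $t_*$ such that every player wins within $t_*$ steps with probability at most $1/20$.

**The error rule.** The oracle keeps a stage index $k$, initially 1. It submits the $y$-components of each query to the game for $u_k$. After a win it increments $k$ and submits the same query to the next game. After stage $n$ is won, it reports exact losses.

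If the step does not win, the oracle reports the sample losses with $\langle u_k,\varrho(y^\pm)\rangle$ replaced by $\langle\tilde u,\varrho(y^\pm)\rangle$ in the $k$th summand of $\Psi$. The vectors $\varrho(y^\pm)$ lie in the queried span, so every error is at most $4\mu$.

**Later stages stay hidden.** Consider an algorithm using $T<nt_*/2$ rounds. Define an *ideal* interaction in which reports at stage $k$ are computed with $a_j=0$ for all $j\ge k$. These reports depend only on the query, $(u_j,v_j,\xi^{(j)})_{j<k}$, and the game replies $\tilde u+P\xi^{(k)}$.

The real and ideal reports agree whenever $|a_j(x^\pm)|\le1/2$ for all $j\ge k$. Indeed, in that case $\phi(a_j)=\Gamma(a_j)=0$ for $j\ge k$, and $\chi(y^\pm-u_k)=0$ because the step did not win.

Until stage $j$ is won, the ideal interaction does not use $v_j,\dots,v_n$. Conditionally on $v_1,\dots,v_{j-1}$ and all randomness other than $V$, the vector $v_j$ is uniform on a unit sphere in dimension $m-j+1$. Since $\|R\varrho(x/R)\|\le4R$, (8) bounds the probability of $|a_j|>1/2$ at each such query by $2e^{-m/(256R^2)}$, provided $n\le m/2-1$. The same holds for the output if stage $j$ is still not won. There are at most $n(2T+1)$ of these events. Their union has probability at most $1/10$ if

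$$m\ge C_2\,n\log(2nt_*)\tag{9}$$

for a sufficiently large absolute constant $C_2$.

**Most stages are long.** In the ideal interaction, $u_k$ is independent of the history before stage $k$. During that stage the algorithm is therefore a valid player of the search game. The expected number of stages won within $t_*$ steps is at most $n/20$. With probability at least $9/10$, there are at most $n/2$ of them.

Every other completed stage consumes at least $t_*$ rounds, so in this event stage $n$ is not won. Thus, with probability at least $4/5$, the real output has $|a_n|\le1/2$. Lemma 5 then gives $\|\nabla f\|\ge1/4$. By averaging, the same probability bound holds for some fixed choice of $V,u_1,\dots,u_n$.

**Rescaling.** Let $m=\lfloor r/2\rfloor$, and let $L_0$ be the smoothness constant in Lemma 5. On the first $2m$ coordinates define

$$\mathcal L(\theta;\xi)=\frac{64L_0\gamma^2}{L}\,f\Big(\frac{L\theta}{8L_0\gamma};\xi\Big),$$

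and ignore the remaining coordinates. The objective is $L$-smooth and its Hessian has trace norm at most $rL$. Gradients are multiplied by $8\gamma$, so the output satisfies $\mathbb E\|\nabla\mathcal L\|^2\ge\frac45(2\gamma)^2>\gamma^2$.

For a small absolute constant $c_1$, choose

$$s=\frac{c_1\sigma}\gamma,\qquad\mu=\frac{c_1L\nu}{\gamma^2}\le c_1,\qquad n_0=\Big\lfloor\frac{c_1L\Delta}{\gamma^2}\Big\rfloor\ge1,\qquad n=\Big\lceil\frac{n_0}{1+m\mu^2}\Big\rceil.$$

By Lemma 5 and the error bound $4\mu$, Assumptions 1–3 hold. In the notation of Lemma 6, $m/q\le T_0$, so the dimension hypothesis implies the conditions of that lemma. Moreover, $2nt_*\le T_0e^{m\mu^2}$, and hence

$$n\log(2nt_*)\le n_0\log T_0+n_0+c_1^2m.$$

This gives (9) when $c_1$ is small and the constant in the dimension hypothesis is large. Finally, $1/q\ge c(1+\sigma^2/(B\gamma^2))$, so

$$T^\star(\gamma)\ge\frac{nt_*}2\ge c\,\frac{n_0m}{q}\,\frac{e^{\alpha m\mu^2}}{1+m\mu^2}\ge c\,T_0\,e^{\alpha m\mu^2/2}.$$

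Since $m\mu^2\ge c\,rL^2\nu^2/\gamma^4$, the claim follows. □

**Lemma 4.** *If $|c_k|\le1$ for all $k$, the function $W=\sum_kc_kw_k$ has value, gradient norm and Hessian operator norm bounded by absolute constants. The same holds for $\Psi$.*

*Proof.* Consider independent trials with success probabilities $\Gamma_j=\Gamma(a_j)$. Then $w_k$ is the probability that the first failure is at $k$, so $\sum_kw_k\le1$. The function $W$ is affine in each $\Gamma_j$. Conditioning on trials $j$ and $i<j$ gives

$$\Big|\frac{\partial W}{\partial\Gamma_j}\Big|\le2\Pi_j,\qquad\Big|\frac{\partial^2W}{\partial\Gamma_i\partial\Gamma_j}\Big|\le2\Pi_{ij},\qquad\Pi_j=\prod_{l<j}\Gamma_l,\quad\Pi_{ij}=\prod_{l<j,\,l\ne i}\Gamma_l.$$

Summing over the locations of the first failure, or of the first two failures, gives

$$\sum_j\Pi_j(1-\Gamma_j)\le1,\qquad\sum_{i<j}\Pi_{ij}(1-\Gamma_i)(1-\Gamma_j)\le1.$$

The function $1-\Gamma$ is nonnegative with bounded second derivative, so $(\Gamma')^2\le C(1-\Gamma)$. The two sums therefore bound $\|\nabla W\|^2$ and the squared Frobenius norm of the off-diagonal Hessian by constants. Each diagonal entry has magnitude at most $2\|\Gamma''\|_\infty$.

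Now write $\Psi=\sum_kw_kb_k$. Along any unit direction, $b_k,b_k',b_k''$ are uniformly bounded. We have

$$\Psi'=\sum_k(w_k'b_k+w_kb_k'),\qquad\Psi''=\sum_k(w_k''b_k+2w_k'b_k'+w_kb_k'').$$

Apply the first claim to each sum, with the coefficients frozen at the point in question. □

**Lemma 5.** *The function $f$ is $L_0$-smooth for an absolute constant $L_0$, satisfies $f(0)-\inf f\le Cn$, and has gradient variance at most $Cs^2$. If $|a_n(x)|\le1/2$, then $\|\nabla f(x,y)\|\ge1/4$.*

*Proof.* The function $\sum_k\phi(a_k)+\Psi$ has bounded Hessian, and its $a$-gradient has norm at most $R$. The map $a(x)$ is 1-Lipschitz with second derivative at most $C/R$. The chain rule gives smoothness. The gap bound follows because $\phi(0)=0$, $\phi$ is bounded above, and $\Psi$ is bounded.

Applying Lemma 4 with independent random signs gives $\sum_k\|\nabla w_k\|^2\le C$. The gradient variance is therefore at most

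$$s^2\sum_kw_k^2+\frac{16s^2}m\sum_k\|\nabla w_k\|^2\le Cs^2.$$

For the last claim, if $\|x\|\ge3R$ then $\|\nabla_xf\|\ge2R$. Otherwise $a=V^\top x$ locally, and

$$\langle v_j,\nabla_xf\rangle=a_j-\phi'(a_j)-\partial_{a_j}\Psi.$$

This is at most $-1$ if $a_j\in(-\infty,-1]\cup[1,2]$. If no coordinate lies in that set, let $k$ be the first index with $|a_k|<1$. Locally $w_k=1$ and all other weights vanish. Three cases remain:

- If $\|y-u_k\|\le1/4$, then $\langle v_k,\nabla_xf\rangle\le1-\psi'(a_k)\le-1$.
- If $\|y\|\ge3$, then $\chi(y-u_k)$ vanishes locally and $\|\nabla_yf\|\ge2$.
- Otherwise $\nabla_yf=y-u_k-\psi(a_k)\nabla\chi(y-u_k)$. This is $y-u_k$ multiplied by a scalar at least 1, so its norm is at least $1/4$. □

**Lemma 6.** *Put $\alpha=1/400$ and $q=\min\{1,1000B/s^2\}$, with $q=1$ if $s=0$. Suppose $m\ge2000$ and $m/q\le e^{\alpha m}$. There is a responder against which every player wins within*

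$$t_*=\big\lfloor(\alpha m/q)\,e^{\alpha m\mu^2}\big\rfloor$$

*steps with probability at most $1/20$.*

*Proof.* **The responder.** It keeps an estimate $\hat u$, initially zero. At a non-winning step $t$, let $e_t=P(u-\hat u)$, and call the step a *miss* if $\|e_t\|>\mu$. The responder also draws a private coin $b_t\sim\text{Bernoulli}(q)$.

Without a miss it uses $\tilde u=P\hat u$. On a miss it uses $\tilde u=Pu$, and if $b_t=1$ it also *updates* $\hat u\leftarrow\hat u+e_t$. Each update reduces $\|u-\hat u\|^2$ by $\|e_t\|^2$. Hence

$$\sum_{\text{misses}}b_t\|e_t\|^2\le1.\tag{10}$$

Let $j=\lfloor\min\{m/10,\mu^{-2}\}\rfloor$. If $\mu^{-2}\le m/10$, there are at most $j$ updates by (10). Otherwise $m\mu^2<10$, and Markov's inequality bounds the probability of more than $j$ updates in $t_*$ steps by $10qt_*/m\le10\alpha e^{10\alpha}<0.026$.

It remains to bound the event $\mathcal E$ that the player wins within $t_*$ steps after at most $j$ updates.

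**Change of measure.** Consider a reference responder that acts in the same way, except that it uses $P\hat u$ on a miss with $b_t=0$. It need not obey the tolerance. Let $\mathbb P$ and $\mathbb Q$ be the actual and reference laws of $u$, the player's randomness, the coins and the replies through step $t_*$.

If $q=1$, the laws coincide. Otherwise, use the chain rule for relative entropy, the independence of $b_t$ from $e_t$, and (10):

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{Bm}{2s^2}\,\mathbb E\sum_{\text{misses}}(1-b_t)\|e_t\|^2\le\frac{Bm}{2s^2}\cdot\frac{1-q}{q}\le\frac m{2000}.$$

**Counting reference interactions.** Fix the player's randomness and all Gaussian noise vectors. For $J\subseteq\{1,\dots,t_*\}$ with $|J|\le j$, define a *forced* interaction that never stops. It uses $Pu$ and updates at the times in $J$, and it uses $P\hat u$ without updating at all other times.

Any specified query point $y_t^\pm$ of this interaction is determined by at most $2j$ adaptive linear measurements of $u$. Add the measurement along that point, orthonormalize, and pad to $2j+1\le m/4$ directions. After each measurement, the unmeasured component of $u$ remains rotationally invariant. The measured coordinates therefore have the law of the first $2j+1$ coordinates of a uniform unit vector.

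The norm of these coordinates has mean at most $1/2$, while $\|y_t^\pm-u\|\le1/2$ forces it to be at least $\sqrt3/2$. By (8), this has probability at most $e^{-m/20}$.

If the reference interaction updates exactly on $J$ before its win, it agrees with the forced interaction up to that win, and all coins in $J$ equal 1. The forced interaction does not depend on the coins. With $\lambda=e^{-\alpha m\mu^2}$, a union bound gives

$$\mathbb Q(\mathcal E)\le2t_*e^{-m/20}\sum_{i\le j}\binom{t_*}iq^i\le2t_*e^{-m/20}\lambda^{-j}e^{\lambda qt_*}.$$

Here $\lambda^{-j}\le e^{\alpha m}$, $\lambda qt_*\le\alpha m$ and $2t_*\le e^{2\alpha m}$. Thus $\mathbb Q(\mathcal E)\le e^{-m/25}$. Data processing for the indicator of $\mathcal E$ yields

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{m/25}<0.022.$$

Adding $0.026$ proves the lemma. □

## D PROOF OF THEOREM 4

*Proof.* **Upper bound.** If $-H\preceq X\preceq H$, then in an eigenbasis of $X$ each eigenvalue is bounded in magnitude by the corresponding diagonal entry of $H$. Hence $X$ has Frobenius norm at most $F$ and trace norm at most $rL$, so Theorem 2 applies. Choose

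$$N=\lfloor T^{1/4}\rfloor,\qquad\epsilon^2=\frac\nu{\sqrt\kappa(F+L\sqrt\kappa)},\qquad\eta=\frac{\sqrt{\nu/L}}{2r\sqrt\kappa},$$

$$S=\lceil r(r+\Delta/\nu)\rceil,\qquad K=\lceil N(1+\sigma^2/(BL\nu))\rceil.$$

Since $F\le L\sqrt r$, we have $\eta\le\epsilon\le\sqrt{\nu/L}$. The first three terms of (2) are each at most $2\sqrt{L\nu}$. The last two both equal $\sqrt{\nu(L+F/\sqrt\kappa)}$, and $\kappa\ge\frac14\log T$. The number of rounds is at most $80N^2T_1\le T$.

**Lower bound.** Write $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_1=L$. For amplitudes $a_i\ge0$ and independent uniform phases $\varphi_i\in[0,2\pi)$, define

$$\mathcal L(\theta)=\sum_{i:\,a_i>0}a_i\sin\big(\sqrt{h_i/a_i}\,\theta^{(i)}+\varphi_i\big),$$

where $\theta^{(i)}$ is the $i$th coordinate. Then $-H\preceq\nabla^2\mathcal L\preceq H$. Let every sample loss equal $\mathcal L$, and report $\mathcal L(\theta)\mathbf 1\{|\mathcal L(\theta)|>\nu\}$. The error is a fixed function of $\theta$ bounded by $\nu$.

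Consider the two choices

$$a=(\nu,0,\dots,0)\qquad\text{and}\qquad a_i=\frac{\nu h_i}{F\sqrt{2\log(16T)}}.$$

In both cases the gap is at most $2\sum_ia_i\le\Delta$. In the first, every report is zero. In the second, Hoeffding's inequality gives, at each fixed point,

$$\Pr(|\mathcal L(\theta)|>\nu)\le2\exp\Big(-\frac{\nu^2}{2\sum_ia_i^2}\Big)=\frac1{8T}.$$

Run the algorithm with all reports equal to zero. Its $2T$ query points and its output $\theta^0$ are independent of the phases. The real run agrees with this one with probability at least $3/4$.

Put $G^2=\sum_ia_ih_i$. We have $\|\nabla\mathcal L\|^2\le G^2$ everywhere and $\mathbb E\|\nabla\mathcal L(\theta^0)\|^2=G^2/2$. Hence the real output satisfies

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge G^2/2-G^2/4=G^2/4.$$

Some fixed choice of phases attains this bound. The two choices of amplitudes give $G^2=\nu L$ and $G^2=\nu F/\sqrt{2\log(16T)}$, respectively. □
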